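# Residues of Residues: The Cost of Decontaminating One Source at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximal proportion of one distribution in another can be estimated consistently without assumptions, as can the maximal total proportion of several. We ask what happens when contaminants are instead removed one after another, each from the residue left by the last. On any infinite standard Borel space, the second proportion already has no consistent estimator, even for a recoverable mixture of jointly irreducible distributions. Over all linearly independent tuples, recovering the $M$-th proportion takes exactly $M$ nested limits. On an arbitrary submodel, a two-sample residue can be decontaminated further against every new source if and only if its coefficients admit shrinking confidence sets. Finally, under a known purity condition with exponent $\alpha$, imposed at each step over a VC class containing enough singletons, the minimax rate for the $M$-th proportion is $n^{-1/((2+\alpha)(1+\alpha)^{M-1})}$, up to a logarithmic factor.

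## 1 Introduction

Suppose that a distribution $F_0$ is contaminated by $F_1,\dots,F_M$, and that each of these distributions is observed through a random sample. When $M=1$, the usual remedy is to subtract from $F_0$ the largest possible multiple $\kappa^*(F_0|F_1)$ of $F_1$. What remains, once normalized, is called the residue. For general $M$, Blanchard and Scott (2014) introduced an operator that subtracts all the contaminants at once, and proved that the total amount subtracted can be estimated consistently.

Why not simply apply the two-sample operation $M$ times? Each step has a universally consistent estimator. The result is also always unique, which the simultaneous residue need not be.

We show that the repeated operation is much harder statistically, and we determine by how much. Throughout, $F_0,\dots,F_M$ are linearly independent.

1. The second step cannot be estimated consistently, even under the hypotheses of Blanchard and Scott (Proposition 2).
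2. Without further hypotheses the difficulty grows at every step: the $M$-th proportion requires exactly $M$ nested limits. Under joint irreducibility, two limits always suffice (Theorem 1).
3. For residues that are extreme points, which include all two-sample residues, one more step is possible exactly when the residue has shrinking confidence sets (Theorem 2).
4. Under a polynomial purity condition with known parameters, every step can be estimated, but each one divides the optimal rate exponent by $1+\alpha$ (Theorem 3).

### 1.1 Related Work

Blanchard, Lee and Scott (2010) gave a universally consistent estimator of the two-sample proportion, and showed that no distribution-free rate exists. Scott, Blanchard and Handy (2013) applied residues to label noise. Rates are known under an anchor condition (Scott, 2015) and, for binary label noise, under tail conditions (Reeve and Kabán, 2019).

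The closest work is that of Katz-Samuels and Scott (2016) and Katz-Samuels, Blanchard and Scott (2019), whose demixing algorithms take residues of residues. They prove consistency of recursively defined estimators under a support condition that is stronger than joint irreducibility. We show that iterated residues cannot be estimated under joint irreducibility alone, and we give an exact condition for taking a further step. We know of no earlier lower bound for iterated residues.

Several ideas come from elsewhere. The link between consistency and the first Baire class is classical (Breiman, Le Cam and Schwartz, 1964; see also Dembo and Peres, 1994). Our diagonal construction is of a standard type (Devroye and Lugosi, 2002). One-sided continuity plays a similar role in computable analysis (Ziegler, 2007), and counting nested limits is the idea behind the solvability complexity index (Hansen, 2011). Abernethy, Schapire and Syed (2024) show that a sorted version of lexicographic maximization is stable on polytopes but can be unstable on convex sets. Exponents that decay geometrically with depth also occur in semidefinite error bounds (Sturm, 2000).

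## 2 Simultaneous and Sequential Proportions

Let $\mathcal X$ be an infinite standard Borel space, such as $\mathbb R^d$. Let $\mathcal F_M$ be the set of linearly independent tuples $F=(F_0,\dots,F_M)$ of distributions on $\mathcal X$. We observe $n$ independent draws from each $F_i$. An estimator is *consistent on* $\mathcal M\subseteq\mathcal F_M$ if it converges in probability to its target for every $F\in\mathcal M$.

Recall that $\kappa^*(F_0|F_1)=\max\{t:F_0-tF_1\ge0\}$. More generally, put
$$N(F)=\Big\{\nu\in[0,\infty)^M: F_0-\sum_{i=1}^M\nu_iF_i\ge0\Big\}.$$
This set is compact, convex, and closed under decreasing coordinates. On it, $|\nu|:=\sum_i\nu_i<1$. The multi-sample proportion is $\kappa^*=\max_{N(F)}|\nu|$. We write $B^*$ for the set of $\mu$ in the probability simplex $S_M$ that maximize $\kappa^*(F_0|\sum_i\mu_iF_i)$.

The **sequential proportions** are defined by $G_0=F_0$ and
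$$\theta_j=\max\{t:G_{j-1}-tF_j\ge0\},\qquad G_j=G_{j-1}-\theta_jF_j .$$
The normalization $R_j$ of $G_j$ is the residue of $R_{j-1}$ with respect to $F_j$, and
$$\kappa^*(R_{j-1}|F_j)=\frac{\theta_j}{1-\theta_1-\dots-\theta_{j-1}}.$$
The vector $\theta$ is the lexicographic maximum of $N(F)$. It is also the only $\nu\in N(F)$ for which, for every $j$, no positive multiple of $F_j$ can be subtracted from $F_0-\sum_{i\le j}\nu_iF_i$. Thus $\theta$ is the parameter identified by a nested irreducibility assumption.

All these quantities are determined by one convex set. Write $\gamma\cdot F=\sum_{i=0}^M\gamma_iF_i$ and $\Gamma=\{\gamma\in\mathbb R^{M+1}:\sum_i\gamma_i=1\}$, and let
$$K(F)=\{\gamma\in\Gamma:\gamma\cdot F\ge0\}.$$
Call a compact convex subset of $\Gamma$ a *body* if it contains the basis vectors $e_0,\dots,e_M$. Linear independence makes $K(F)$ bounded, so it is a body. By Lemma A.1 and the paragraph following it, every body arises in this way.

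We write $K_m\searrow K$ if the bodies $K_m$ contain $K$ and converge to $K$ in Hausdorff distance. The set $N$ is the image of $K\cap\{\gamma_1,\dots,\gamma_M\le0\}$ under the map $\gamma\mapsto-(\gamma_1,\dots,\gamma_M)/\gamma_0$. Hence $K_m\searrow K$ implies that the corresponding sets $N_m$ contain $N$ and converge to it.

Finally, we recall the two conditions of Blanchard and Scott (2014), in the equivalent forms given by their Lemmas 1 and 2. Distributions $P_0,\dots,P_M$ are *jointly irreducible* if $\gamma\cdot P$ is a distribution only when $\gamma\ge0$. A stochastic matrix $\Pi$ is *recoverable* if its inverse exists and has positive diagonal and nonpositive off-diagonal entries.

## 3 Consistent Estimation of Iterated Residues

### 3.1 Two steps

We first need a test for estimability.

**Proposition 1.** *Let $\varphi$ map bodies to $\mathbb R^d$. Then $\varphi(K(F))$ has an estimator consistent on $\mathcal F_M$ if and only if $\varphi(K_m)\to\varphi(K)$ whenever $K_m\searrow K$.*

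The multi-sample proportion passes this test, which recovers its known estimability. The same analysis shows that the two ways of reusing a residue behave differently.

**Proposition 2.**

*(a) Let $M=2$. Neither $\theta_2$ nor $\kappa^*(R_1|F_2)$ has an estimator consistent on the set of $F=\Pi P$ with $P$ jointly irreducible and $\Pi$ recoverable.*

*(b) The reversed proportion $\kappa^*(F_2|R_1)$ has an estimator consistent on all of $\mathcal F_2$.*

*(c) Let $M\ge2$, and suppose that $d(\hat\mu_n,B^*)\to0$ in probability for every $F\in\mathcal F_M$. Then there is an $F\in\mathcal F_M$ under which every point of $S_M$ is the limit in probability of a subsequence of $\hat\mu_n$.*

In the model of point (a), $\Pi$ itself can be estimated consistently. Point (c) concerns the simultaneous method. Blanchard and Scott (2014, Proposition 2) prove that their estimator approaches the set $B^*$. No estimator can improve this to convergence to a single maximizer for every $F$.

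### 3.2 Any number of steps

A quantity with no consistent estimator may still be approximated by estimating a regularized version and then letting the regularization vanish. We count how often this has to be done.

**Definition 1.** A real function on $\mathcal M$ has *height at most $1$* if it has an estimator consistent on $\mathcal M$. It has *height at most $k+1$* if it is the pointwise limit of a sequence of functions of height at most $k$. Its *height* is the least such bound.

Height at most $k$ thus means that the function can be written as
$$\lim_{m_1\to\infty}\cdots\lim_{m_{k-1}\to\infty}\ \lim_{n\to\infty}T_{m_1,\dots,m_{k-1},n},$$
where the $T$'s are statistics and the innermost limit is in probability.

**Theorem 1.**

*(a) For every $M\ge1$, the height of $\theta_M$ on $\mathcal F_M$ is exactly $M$.*

*(b) On the set of $F=\Pi P$ with $P$ jointly irreducible and $\Pi$ stochastic and invertible, the height of $\theta_M$ is at most $2$.*

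Removing $M$ sources together therefore takes one limit to find the amount removed, while removing them in turn takes $M$. No procedure, whether based on residues or not, can merge any two of these limits. The proof encodes an arbitrary Borel set of level $M$ in the last proportion. Each earlier contaminant absorbs one quantifier.

The lower bounds in this section use point masses only for convenience. On $\mathbb R$ these can be replaced by disjoint translates of one smooth bump, so a bound on the derivatives of the densities does not help.

## 4 When Iteration Is Possible

### 4.1 A necessary and sufficient condition

Let $\mathcal M\subseteq\mathcal F_M$ be arbitrary. For each $F\in\mathcal M$, fix a point $\gamma(F)\in K(F)$ and put $R_F=\gamma(F)\cdot F$. Suppose that a further sample of size $n$ is drawn from a distribution $H$.

**Theorem 2.** *If $\gamma(F)$ is an extreme point of $K(F)$ for every $F\in\mathcal M$, the following are equivalent.*

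*(a) The proportion $\kappa^*(R_F|H)$ has an estimator that is consistent for all $F\in\mathcal M$ and all distributions $H$.*

*(b) There are statistics $\hat\gamma_n,\hat\rho_n$, computed from the samples of $F$, such that for every $F\in\mathcal M$, $\hat\rho_n\to0$ in probability and*
$$\Pr\big(\|\hat\gamma_n-\gamma(F)\|_1\le\hat\rho_n\big)\to1 .$$

*The implication (b) ⇒ (a) holds without the extreme point assumption.*

Every two-sample residue is an extreme point, since $K(F)$ is then a segment. So is each base distribution in a jointly irreducible model with invertible $\Pi$. In these cases, a consistent estimator for the next step can always be converted into error bars for the present one.

Together with Proposition 2(a), the theorem also shows that $\kappa^*(F_0|F_1)$ has no confidence intervals on $\mathcal F_1$ whose length tends to zero and whose coverage tends to one. This holds even when the length is data-dependent and both limits are required only pointwise.

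### 4.2 Optimal rates

By construction, there are sets on which $G_j$ is arbitrarily small relative to $F_j$. A rate requires that such sets not be too rare. Fix a countable class $\mathcal A$ of measurable sets with finite VC dimension $V$, and constants $\alpha\ge0$ and $c\in(0,1/4]$.

**P($\alpha,c$).** For every $j\in\{1,\dots,M\}$ and $t\in(0,1]$, there is a $C\in\mathcal A$ with
$$F_j(C)\ge ct^\alpha\qquad\text{and}\qquad G_j(C)\le tF_j(C).$$

When $\alpha=0$, this is an anchor-type condition at each step. Put
$$\beta_j=\frac1{(2+\alpha)(1+\alpha)^{j-1}} .$$

**Theorem 3.** *There are constants $a,A>0$, depending only on $M,V,\alpha,c$, for which the following hold.*

*(a) There is an estimator, depending on $\mathcal A,\alpha,c$, such that for every $n\ge2$ and every $F\in\mathcal F_M$ satisfying* **P($\alpha,c$)**, *with probability at least $1-1/n$,*
$$0\le\hat\theta_j-\theta_j\le A\Big(\frac{\log n}{n}\Big)^{\beta_j}\qquad\text{for all }j\le M.$$

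*(b) Suppose that $\mathcal A$ contains $2M$ distinct singletons. For all large $n$ and every estimator $T_n$, some $F\in\mathcal F_M$ satisfying* **P($\alpha,c$)** *has*
$$\Pr\big(|T_n-\theta_M|\ge an^{-\beta_M}\big)\ge\tfrac14 .$$
*This remains true if $F_1,\dots,F_M$ are revealed to the estimator.*

For $\alpha=1$, the successive rates are $n^{-1/3},n^{-1/6},n^{-1/12},\dots$, although the same condition is imposed at every step. For any $\alpha>0$, the sample size needed for a fixed small accuracy in the lower bound construction grows doubly exponentially with $M$. The reason is that the rare set which reveals $\theta_j$ can be a common set under $F_{j-1}$. The error from the previous step is then divided by a small mass.

## 5 Discussion

The simultaneous operator is more than a convenience: consistency of the two-sample estimator does not survive even one composition. Our lower bounds concern the iterated residues themselves. They do not rule out recovering base distributions by other means, and in the model of Proposition 2(a) this is indeed possible. The estimator of Theorem 3 uses $\alpha$ and $c$, and we have not determined whether its rates can be attained without knowing them.

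## A Proofs for Section 3

### A.1 Realizing and estimating a body

Fix distinct points $z_0,z_1,\dots$ of $\mathcal X$ and a number $\rho\ge1$. For a sequence $w=(w_r)_{r\ge1}$ in $[0,1]^{M+1}$, let
$$K[w]=\{\gamma\in\Gamma:w_r\cdot\gamma\ge0\text{ for all }r\}.$$
Let $F_i^w$ give mass $\rho^{-1}2^{-r}w_{r,i}$ to $z_r$ for each $r\ge1$, and its remaining mass to $z_0$. In total variation distance,
$$d_{TV}(F_i^w,F_i^{w'})\le\sum_r2^{-r}|w_{r,i}-w'_{r,i}|.\tag{S.1}$$

**Lemma A.1.** *If $\|\gamma\|_1\le\rho$ on $K[w]$, then $F^w\in\mathcal F_M$ and $K(F^w)=K[w]$.*

*Proof.* For $\gamma\in\Gamma$, the measure $\gamma\cdot F^w$ is nonnegative at all $z_r$, $r\ge1$, exactly when $\gamma\in K[w]$. In that case its mass at $z_0$ is at least $1-\|\gamma\|_1/\rho\ge0$. A nontrivial linear relation among the $F_i^w$ would have coefficients summing to zero, and would put a line in the bounded set $K[w]$. ∎

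The *cutting sequence* of a body $K$ is an enumeration $u$ of the rational vectors in $[0,1]^{M+1}$ that are strictly positive on $K$, viewed as linear forms. Every affine function on $\Gamma$ is a linear form, and its coefficients are positive if it is positive at $e_0,\dots,e_M$. Strict separation therefore gives $K[u]=K$.

Next, let $C_1,C_2,\dots$ enumerate a countable algebra generating the Borel sets. A finite signed measure is nonnegative as soon as it is nonnegative on this algebra. With $\hat F_i$ the empirical distributions, define
$$\hat K_n=\{\gamma\in\Gamma:\|\gamma\|_1\le n^{1/6},\ \ \gamma\cdot\hat F(C_r)\ge-n^{-1/6}\text{ for }r\le n\}.$$
This is a body, and it takes finitely many values for each $n$. Let $\Omega_n$ be the event that $|\hat F_i(C_r)-F_i(C_r)|\le n^{-1/3}$ for all $i$ and all $r\le n$. By Hoeffding's inequality, $\Pr(\Omega_n)\to1$.

**Lemma A.2.** *For each $F\in\mathcal F_M$ there are deterministic bodies $K_n^+$ such that, for all large $n$, $K(F)\subseteq\hat K_n\subseteq K_n^+$ on $\Omega_n$, and $K_n^+\searrow K(F)$.*

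*Proof.* Define $K_n^+$ like $\hat K_n$, with the constraints $\gamma\cdot F(C_r)\ge-2n^{-1/6}$. The inclusions hold once $n^{1/6}\ge\max_{K(F)}\|\gamma\|_1$. Any cluster point of a sequence $\gamma_n\in K_n^+$ lies in $K(F)$. Suppose that infinitely many $K_n^+$ contained a point at distance at least $\epsilon$ from $K(F)$. By convexity they would contain one at distance exactly $\epsilon$, and these points would have a cluster point outside $K(F)$. ∎

**Lemma A.3.** *Let $K_m\searrow K$, and suppose that $T_n\to t_m$ in probability whenever $K(F)=K_m$. Let $I_1,I_2,\dots$ be infinite sets of indices. Then there are an $F\in\mathcal F_M$ with $K(F)=K$, and increasing sequences $m_s\in I_s$ and $n_s$, such that $T_{n_s}-t_{m_s}\to0$ in probability under $F$.*

*Proof.* Let $\rho$ bound the $\ell_1$ norm on all the $K_m$, and let $u$ be the cutting sequence of $K$. We build nested finite lists $W_s$ of vectors that are strictly positive on $K$, starting from the empty list $W_0$.

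Given $W_{s-1}$, choose $m_s\in I_s$, larger than $m_{s-1}$, so that all members of $W_{s-1}$ are positive on $K_{m_s}$. Let $w^s$ consist of $W_{s-1}$ followed by the cutting sequence of $K_{m_s}$. Then $K[w^s]=K_{m_s}$. Moreover, every term of $w^s$ is strictly positive on $K$, because $K\subseteq K_{m_s}$.

Choose $n_s>n_{s-1}$ such that, under $F^{w^s}$,
$$\Pr(\|T_{n_s}-t_{m_s}\|>1/s)\le1/s .$$
Choose $p$, at least the length of $W_{s-1}$, with $(M+1)n_s2^{-p}\le1/s$. Let $W_s$ consist of the first $p$ terms of $w^s$, followed by $u_s$.

The limiting sequence $w$ contains every $u_s$, and all its terms are positive on $K$. Hence $K(F^w)=K$. By (S.1), the displayed probability is at most $2/s$ under $F^w$. ∎

### A.2 Proof of Proposition 1

If $\varphi$ has the stated continuity, then $\varphi(\hat K_n)$ is consistent by Lemma A.2.

Otherwise there are $K_m\searrow K$ with $\|\varphi(K_m)-\varphi(K)\|\ge\epsilon>0$ for all $m$. Apply Lemma A.3 to a putative consistent estimator, with $t_m=\varphi(K_m)$. At the resulting $F$, the estimator does not converge to $\varphi(K)$. ∎

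### A.3 Proof of Proposition 2

Point (a): Fix $b\in(0,1)$. For $\epsilon\in[0,1)$, let $\Pi_\epsilon$ have rows
$$\pi_1=e_1,\qquad\pi_2=(1-\epsilon)e_2+\epsilon e_1,\qquad\pi_0=(1-b)e_0+b\pi_2 .$$
Rows $0,1,2$ of its inverse are $(1,0,-b)/(1-b)$, $(0,1,0)$ and $(0,-\epsilon,1)/(1-\epsilon)$. So $\Pi_\epsilon$ is recoverable. These three vectors are the vertices of
$$K_\epsilon=\{\gamma\in\Gamma:\gamma^T\Pi_\epsilon\ge0\}=\{\gamma\in\Gamma:\gamma_0\ge0,\ \gamma_2+b\gamma_0\ge0,\ \gamma_1+\epsilon(\gamma_2+b\gamma_0)\ge0\}.$$
Thus $K_\epsilon\searrow K_0$ as $\epsilon\to0$. Whenever $K(F)=K_\epsilon$, the components of $P=\Pi_\epsilon^{-1}F$ are jointly irreducible distributions, so $F$ belongs to the model.

For such an $F$,
$$N(F)=\{\nu\ge0:\nu_2\le b,\ \nu_1\le\epsilon(b-\nu_2)\}.$$
Hence $\theta=(\epsilon b,0)$ if $\epsilon>0$, while $\theta=(0,b)$ if $\epsilon=0$. Both targets therefore equal $0$ in the first case and $b$ in the second. By Lemma A.3, an estimator consistent for all $\epsilon>0$ tends to $0$ along a subsequence at some $F$ with $K(F)=K_0$.

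Point (b): The target equals $(1-\theta_1)\tau$, where
$$\tau=\max\{t\ge0:(-t,\,t\theta_1,\,1)\in\operatorname{cone}K\}.$$
Let $K_m\searrow K$, and mark the corresponding quantities with a superscript $m$. Then $\theta_1^m\ge\theta_1$ and $\theta_1^m\to\theta_1<1$. The cone of $K_m$ contains both the cone of $K$ and the nonnegative orthant, so $\tau^m\ge\tau$. Also $\tau^m(1-\theta_1^m)\le1$, and every cluster point of $\tau^m$ is feasible in the definition of $\tau$. Hence $\tau^m\to\tau$, and Proposition 1 applies.

Point (c): Let $K$ be the convex hull of $e_0,\dots,e_M$ and the points $2e_0-e_i$, $1\le i\le M$. Let $\mu^m$ run through a countable dense subset of $S_M$, taking each value infinitely often. Let $K_m$ be the convex hull of $K$ and the point
$$\big(2+\tfrac1m,\ -(1+\tfrac1m)\mu^m\big).$$
Then $K_m\searrow K$. The added point is the unique maximizer of $\gamma_0$ on $K_m$. Since $|\nu|=1-1/\gamma_0$, we have $B^*=\{\mu^m\}$ whenever $K(F)=K_m$.

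Apply Lemma A.3 with $t_m=\mu^m$, choosing the sets $I_s$ so that $\mu^{m_s}$ takes each value infinitely often. The set of subsequential limits in probability is closed, so it contains $S_M$. ∎

### A.4 Proof of Theorem 1

**Upper bound in (a).** Put $N^0=N(F)$, and let $N^j$ be the face of $N^{j-1}$ on which $\nu_j$ is maximal. Let $h_j(v)=\max_{\nu\in N^j}v\cdot\nu$. By Proposition 1, $h_0(v)$ has height at most $1$ for every fixed $v\in\mathbb R^M$. Moreover,
$$h_j(v)=\lim_{m\to\infty}m\,\big[h_{j-1}(e_j+v/m)-h_{j-1}(e_j)\big].\tag{S.2}$$
Indeed, each term on the right is at least $h_j(v)$. It is at most $v\cdot\nu^m$, where $\nu^m$ attains $h_{j-1}(e_j+v/m)$, and all cluster points of $\nu^m$ lie in $N^j$.

Functions of height at most $k$ form a vector space. So (S.2) shows by induction that $h_j(v)$ has height at most $j+1$. Finally, $\theta_M=h_{M-1}(e_M)$.

**Lower bound in (a).** Let $M\ge2$ and $Z=\{0,1\}^{\mathbb N}$. Recall the Borel hierarchy on $Z$. The class $\mathbf\Sigma^0_1$ consists of the open sets, $\mathbf\Pi^0_j$ of the complements of $\mathbf\Sigma^0_j$ sets, and $\mathbf\Sigma^0_{j+1}$ of the countable unions of $\mathbf\Pi^0_j$ sets. We use two facts (Kechris, 1995, Theorems 22.4 and 24.3).

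- For each $j$, some $\mathbf\Pi^0_j$ set is not $\mathbf\Sigma^0_j$.
- If a real function is a $j$-fold iterated pointwise limit of continuous functions, then its preimages of open sets are $\mathbf\Sigma^0_{j+1}$.

Call a nonempty compact convex subset of $[0,1]^d$ a *lower set* if it is closed under decreasing coordinates. A family $(D_x)_{x\in Z}$ has *type $j$* if
$$D_x=\bigcap\{E_r:x\in U_r\}$$
for some sequence of lower sets $E_r$ and $\mathbf\Sigma^0_j$ sets $U_r$. An empty intersection is the whole cube. The following lemma lowers the type at the cost of one coordinate.

**Lemma A.4.** *Let $j\ge1$, and let $(D_x)$ have type $j+1$ in dimension $d$. There is a family $(D'_x)$ of type $j$ in dimension $d+1$ such that, for each $x$, the face of $D'_x$ with maximal first coordinate has the form $\{c_x\}\times D_x$.*

*Proof.* Split each $U_r$ into countably many $\mathbf\Pi^0_j$ sets and reindex, so that $D_x=\bigcap\{E_r:x\in B_r\}$ with $B_r\in\mathbf\Pi^0_j$ and $r\ge1$.

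Let $d_r(v)$ be the $\ell_\infty$ distance from $v\in[0,1]^d$ to $E_r$. It is continuous, convex and at most $1$. It is nondecreasing in each coordinate, because $E_r$ is a lower set. For any set $J$ of indices, put
$$g_J(v)=1-\sum_{r\in J}2^{-r}-\sum_{r\notin J}2^{-r}d_r(v),\qquad E'_J=\{(u,v)\in[0,1]^{1+d}:u\le g_J(v)\}.$$
The function $g_J$ is nonnegative, continuous, concave and nonincreasing. So $E'_J$ is a lower set.

Let $J(x)=\{r:x\notin B_r\}$ and $D'_x=E'_{J(x)}$. Since $d_r\le1$, the function $g_J$ decreases as $J$ grows, and $g_{J(x)}$ is the infimum of $g_J$ over finite $J\subseteq J(x)$. Therefore
$$D'_x=\bigcap\Big\{E'_J:\ J\text{ finite},\ x\in\bigcap_{r\in J}(Z\setminus B_r)\Big\}.$$
This is a family of type $j$, because $\mathbf\Sigma^0_j$ is closed under finite intersections.

The largest first coordinate in $D'_x$ is $c_x=g_{J(x)}(0)$. It is attained at $v$ exactly when $d_r(v)=0$ for all $r\notin J(x)$, that is, when $v\in D_x$. ∎

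Choose $\Lambda\in\mathbf\Pi^0_M\setminus\mathbf\Sigma^0_M$. In dimension one, the family equal to $[0,1]$ for $x\in\Lambda$ and to $\{0\}$ otherwise has type $M$. Applying the lemma $M-1$ times gives a family $(D_x)$ of type $1$ in dimension $M$. The last coordinate of the lexicographic maximum of $D_x$ is $\mathbf 1_\Lambda(x)$.

We now realize this family by distributions. A lower set is cut out of the cube by countably many inequalities $a\cdot v\le b$ with $a,b\ge0$. To see this, note that replacing a separating vector by its positive part does not change its maximum on the lower set. Also, every open subset of $Z$ is a countable union of clopen sets. Hence there are clopen sets $U_r$ and vectors $(b_r,a_r)\in[0,1]^{M+1}$ such that
$$\tfrac1{2M}D_x=\big\{\nu\in[0,\tfrac1{2M}]^M:a_r\cdot\nu\le b_r\text{ whenever }x\in U_r\big\}.$$

Let $w(x)$ list the vector $e_0$, the vectors $e_i+e_0/(2M)$ for $1\le i\le M$, and then the vectors $\mathbf 1_{U_r}(x)(b_r,a_r)$. On $K[w(x)]$ we have $\gamma_0\ge0$ and $\gamma_i\ge-\gamma_0/(2M)$. It follows that $\gamma_0\le2$ and $\|\gamma\|_1\le3$.

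Lemma A.1, with $\rho=3$, gives $F^x\in\mathcal F_M$ with $N(F^x)=D_x/(2M)$. Thus
$$\theta_M(F^x)=\mathbf 1_\Lambda(x)/(2M).\tag{S.3}$$
By (S.1), the map $x\mapsto F^x$ is continuous in total variation.

If $T_n$ is consistent for a function $\psi$, then $x\mapsto\tan(\mathbb E_{F^x}\arctan T_n)$ is continuous and converges pointwise to $\psi(F^x)$. So if $\theta_M$ had height at most $M-1$, the function (S.3) would be an $(M-1)$-fold iterated limit of continuous functions. This would put $\Lambda$ in $\mathbf\Sigma^0_M$, a contradiction.

**Point (b).** We use exact regularization of a linear program, as in Mangasarian and Meyer (1979). For $t>0$, let $v_t=(1,t,\dots,t^{M-1})$, and let $\nu^t$ be the unique maximizer of $v_t\cdot\nu-t^M\|\nu\|_2^2$ over $N$. Uniqueness makes $\nu^t$ continuous along $K_m\searrow K$. By Proposition 1 it can be estimated consistently.

In the model considered, $N=\{\nu\ge0:(1,-\nu)^T\Pi\ge0\}$ is a polytope. For each vertex $\nu\ne\theta$, the first nonzero coordinate of $\theta-\nu$ is positive. Hence there is a $c'>0$ such that, for all small $t$,
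$$v_t\cdot(\theta-\nu)\ge c't^{M-1}\|\theta-\nu\|_2$$
at every vertex, and by convexity on all of $N$. Optimality of $\nu^t$ then gives
$$c't^{M-1}\|\theta-\nu^t\|_2\le t^M(\|\theta\|_2^2-\|\nu^t\|_2^2)\le2t^M\|\theta-\nu^t\|_2 .$$
Thus $\nu^t=\theta$ for all small $t$, and $\theta=\lim_m\nu^{1/m}$. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 2

(b) ⇒ (a): We have $\kappa^*(R_F|H)=\inf R_F(C_r)/H(C_r)$, the infimum being over $r$ with $H(C_r)>0$. Take as estimator the minimum of $1$ and
$$\min_{r\le n}\frac{\hat\gamma_n\cdot\hat F(C_r)+\hat\rho_n+\|\hat\gamma_n\|_1n^{-1/3}}{\hat H(C_r)-n^{-1/3}},$$
using only terms with a positive denominator. With probability tending to one, every numerator is at least $R_F(C_r)$ and every denominator is at most $H(C_r)$. The estimator is then an upper bound. For each fixed $r$ with $H(C_r)>0$, the corresponding ratio converges in probability to $R_F(C_r)/H(C_r)$. Consistency follows.

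(a) ⇒ (b): The idea is to evaluate the given estimator at hypothetical sources $H=\gamma\cdot F$. For $\gamma\in K(F)$,
$$\kappa^*(R_F\,|\,\gamma\cdot F)=\mathbf 1\{\gamma=\gamma(F)\}.\tag{S.4}$$
Indeed, suppose that $R_F-s\,\gamma\cdot F\ge0$ for some $0<s<1$. Then $\gamma(F)=s\gamma+(1-s)\gamma'$ with $\gamma'\in K(F)$, and extremality forces $\gamma=\gamma(F)$.

Let $T_l$ be the estimator from (a) at sample size $l$, truncated to $[0,1]$. For $\mathbf i\in\{0,\dots,M\}^l$, let $\tau_l(\mathbf i)$ be its expectation when the $s$-th observation of the additional sample is drawn from $F_{i_s}$. Define the polynomial
$$\psi_l(\gamma)=\sum_{\mathbf i}\gamma_{i_1}\cdots\gamma_{i_l}\,\tau_l(\mathbf i).$$
For $\gamma\in K(F)$, this is the expectation of $T_l$ when $H=\gamma\cdot F$. By (S.4) and consistency,
$$\psi_l(\gamma)\to\mathbf 1\{\gamma=\gamma(F)\}\qquad\text{for every }\gamma\in K(F).\tag{S.5}$$

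Each $\tau_l(\mathbf i)$ is the mean of a $[0,1]$-valued statistic that uses at most $2l$ observations from each $F_i$. Averaging over disjoint blocks estimates it uniformly in $F$. Consequently, there are deterministic sequences $l_n\to\infty$ and $\epsilon_n\to0$, and estimated polynomials $\hat\psi_l$, such that with probability tending to one,
$$|\hat\psi_l(\gamma)-\psi_l(\gamma)|\le\epsilon_n\qquad\text{for all }l\le l_n\text{ and }\|\gamma\|_1\le l_n.\tag{S.6}$$
By rounding coefficients, we may assume that these polynomials take finitely many values for each $n$. All choices below are then measurable.

For $m\le l_n$, put
$$E_{m,n}=\{\gamma\in\hat K_n:\hat\psi_l(\gamma)\ge\tfrac12-\epsilon_n\text{ for all }m\le l\le l_n\}.$$
Take the least $m$ for which this set is nonempty. Let $\hat\gamma_n$ be a point of that set, and $\hat\rho_n$ its $\ell_1$ diameter. If there is no such $m$, use arbitrary values.

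Fix $F\in\mathcal M$, and let $m_0$ be the least $m$ such that $\psi_l(\gamma(F))\ge1/2$ for all $l\ge m$. It exists by (S.5). For large $n$, on the intersection of $\Omega_n$ and (S.6), Lemma A.2 gives $\gamma(F)\in E_{m_0,n}$ and
$$E_{m,n}\subseteq E^+_{m,n}:=\{\gamma\in K_n^+:\psi_l(\gamma)\ge\tfrac12-2\epsilon_n\text{ for all }m\le l\le l_n\}.$$

The sets $E^+_{m,n}$ are deterministic and uniformly bounded. For fixed $m$, any cluster point of their elements as $n\to\infty$ lies in $K(F)$ and satisfies $\psi_l\ge1/2$ for all $l\ge m$. By (S.5) it equals $\gamma(F)$, which in turn requires $m\ge m_0$.

Hence $E^+_{m,n}$ is eventually empty for each $m<m_0$, and the diameter of $E^+_{m_0,n}$ tends to zero. With probability tending to one, the procedure selects $m_0$. This proves (b). ∎

### B.2 Proof of Theorem 3

Point (a): The relative VC inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1) bound each of
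$$\sup_{C\in\mathcal A}\frac{F_i(C)-\hat F_i(C)}{\sqrt{F_i(C)}}\qquad\text{and}\qquad\sup_{C\in\mathcal A}\frac{\hat F_i(C)-F_i(C)}{\sqrt{\hat F_i(C)}}$$
by $2\sqrt{(V\log(2n+1)+\log(4/\delta))/n}$, with probability at least $1-\delta$. Let $\epsilon$ be this bound for $\delta=1/(2(M+1)n)$. With probability at least $1-1/n$, we then have $|\hat F_i(C)^{1/2}-F_i(C)^{1/2}|\le\epsilon$ for all $i$ and all $C\in\mathcal A$. We work on this event.

Put $F_i^+=(\hat F_i^{1/2}+\epsilon)^2$ and $F_i^-=(\hat F_i^{1/2}-\epsilon)_+^2$. On $\mathcal A$,
$$F_i-4\epsilon\sqrt{F_i}\le F_i^-\le F_i\le F_i^+\le F_i+4\epsilon\sqrt{F_i}+4\epsilon^2.\tag{S.7}$$
Define
$$\delta_1=16\Big(\frac{\epsilon^2}{c}\Big)^{1/(2+\alpha)},\qquad\delta_j=3\Big(\frac{16\epsilon+\sum_{i<j}\delta_i}{c}\Big)^{1/(1+\alpha)}\quad(j\ge2),$$
and
$$\hat\theta_j=\min\Bigg\{1,\ \inf_{C\in\mathcal A:\,F_j^-(C)>0}\frac{F_0^+(C)-\sum_{i<j}(\hat\theta_i-\delta_i)_+F_i^-(C)}{F_j^-(C)}\Bigg\}.$$
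Since $\delta_j=O(\epsilon^{2\beta_j})$, it suffices to prove by induction that $\theta_j\le\hat\theta_j\le\theta_j+\delta_j$.

The induction hypothesis gives $\theta_i-\delta_i\le(\hat\theta_i-\delta_i)_+\le\theta_i$ for $i<j$. Every numerator is therefore at least $G_{j-1}(C)\ge\theta_jF_j(C)$, and so $\hat\theta_j\ge\theta_j$. For the other inequality we may assume that $\delta_j\le1$.

For $j=1$, take the set $C$ given by **P($\alpha,c$)** at $t=\delta_1/16$, and write $p=F_1(C)$. Then $\epsilon^2=ct^{2+\alpha}\le t^2p$ and $F_0(C)\le(\theta_1+t)p\le2p$. By (S.7),
$$F_0^+(C)\le(\theta_1+7t)p,\qquad F_1^-(C)\ge(1-4t)p .$$
Thus $\hat\theta_1-\theta_1\le11t/(1-4t)\le\delta_1$.

For $j\ge2$, take $C$ at $t=\delta_j/3$, and write $p=F_j(C)$ and $\Delta=16\epsilon+\sum_{i<j}\delta_i$. Then $\Delta=ct^{1+\alpha}\le tp$, and in particular $\epsilon\le1$. By (S.7), the numerator is at most
$$G_{j-1}(C)+12\epsilon+\sum_{i<j}\delta_i\le(\theta_j+t)p+\Delta-4\epsilon .$$
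The denominator is at least $p-4\epsilon\ge3p/4$. Therefore
$$\hat\theta_j-\theta_j\le\frac{tp+\Delta}{3p/4}\le\frac{8t}3\le\delta_j .$$

Point (b): Let $a_1,b_1,\dots,a_M,b_M$ be distinct points whose singletons belong to $\mathcal A$, and let $z$ be another point. Put
$$\lambda=\frac1{2M},\qquad t_1=(12Mcn)^{-1/(2+\alpha)},\qquad t_j=\Big(\frac{t_{j-1}}{4c}\Big)^{1/(1+\alpha)},\qquad p_j=ct_j^\alpha .$$
Then $t_M$ is a constant multiple of $n^{-\beta_M}$, and
$$p_jt_j=t_{j-1}/4\qquad(j\ge2).\tag{S.8}$$
Take $n$ large enough that every $t_j\le\lambda$.

For $1\le j\le M$, let $F_j$ give mass $p_j$ to $b_j$, mass $1/4$ to $b_{j+1}$ if $j<M$, and its remaining mass to $a_j$. That remaining mass is at least $1/2$.

For $\sigma\in\{0,1\}$, let $\theta_j^\sigma=\lambda-t_j$ if $j+\sigma$ is even, and $\theta_j^\sigma=\lambda$ otherwise. Define
$$F_0^\sigma(a_j)=\lambda F_j(a_j),\qquad F_0^\sigma(b_j)=\sum_{i=1}^M\theta_i^\sigma F_i(b_j),$$
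and put the remaining mass, which is at least $1/2$, at $z$. The masses at $z,a_1,\dots,a_M$ show that both tuples $(F_0^\sigma,F_1,\dots,F_M)$ are linearly independent.

For each $j$, the measure $F_0^\sigma-\sum_{i\le j}\theta_i^\sigma F_i$ is nonnegative and vanishes at $b_j$, where $F_j$ has positive mass. By induction, $\theta^\sigma$ is the vector of sequential proportions.

Condition **P($\alpha,c$)** holds for both tuples. For $t\le t_j$, use $C=\{b_j\}$. For $t>t_j$, use $C=\{a_j\}$, since $G_j(a_j)=(\lambda-\theta_j^\sigma)F_j(a_j)\le t_jF_j(a_j)$.

For $j\ge2$, exactly one of $\theta_{j-1}^\sigma$ and $\theta_j^\sigma$ is reduced from $\lambda$. By (S.8), either reduction changes the mass at $b_j$ by the same amount. Hence $F_0^0$ and $F_0^1$ differ only at $b_1$ and $z$, by $p_1t_1$, and
$$\chi^2(F_0^1,F_0^0)\le p_1^2t_1^2\Big(\frac1{\lambda p_1}+2\Big)\le3Mc\,t_1^{2+\alpha}=\frac1{4n}.$$

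The distributions $F_1,\dots,F_M$ are the same under both hypotheses. The two laws of the data thus have Kullback–Leibler divergence at most $1/4$. By Pinsker's inequality, their total variation distance is less than $1/2$. Since $|\theta_M^0-\theta_M^1|=t_M$, every estimator errs by at least $t_M/2$ with probability at least $1/4$ under one of the two hypotheses. ∎
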